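# GCM and LOCO Are Complete: Efficiency Bounds for Model-agnostic Feature Selection

Claude

*Autonomous unpublished manuscript*

*Abstract:* A feature selection method is model-agnostic when its error control depends only on the accuracy of some fitted regressions. Zheng and Raskutti compared two such methods, the Generalized Covariance Measure (GCM) and Leave-One-Covariate-Out (LOCO). We compare these two with all such methods. First, we find the efficiency bound against every local alternative to conditional independence, for arbitrary learners, and show that a weighted GCM attains it. In particular, every model-agnostic test shares GCM's blindness to uncorrelated effects at the root-$n$ scale. Second, in regression with Gaussian noise and under regularity conditions, we show that any feature that some model-agnostic test can detect is, up to constants, detected by GCM or by LOCO. Both results hold even when a method may rely on the regressions on every subset of the features. Third, we compute the detection boundary with exact constants. For uncorrelated effects, LOCO attains it if and only if a conditional mean condition holds, and otherwise it can lose an arbitrarily large factor.

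## 1 Introduction

Feature selection is now often carried out with black-box learners. The appeal of methods such as GCM [2] and LOCO [3, 4] is that they need no model. They control false selections whenever the learner predicts well, whatever the reason.

Zheng and Raskutti [1] asked which of the two is more efficient. Working with the true regression functions, they found that GCM is better in linear models. In additive models it is better when the effect of the feature is sufficiently correlated with the feature itself, and it fails for even effects of symmetric features. This leaves a larger question. Could a third method beat both, for example by keeping GCM's sensitivity to weak signals without its blind spot?

To fix notation, let $X=(X_1,\dots,X_p)$ and $Y$ be square integrable. Fix a feature $j$, write $Z=X_{-j}$, and put
$$f=E[Y\mid X],\quad g=E[Y\mid Z],\quad m=E[X_j\mid Z],\quad \xi=X_j-m,\quad \tilde f=f-g.$$
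With $\gamma(Z)=\operatorname{Cov}(X_j,Y\mid Z)$, the two methods target
$$\psi^{(gcm)}=E[\gamma],\qquad \psi^{(loco)}=E[\tilde f^2].$$

Suppose a test on $n$ observations must be valid whenever $g$ and $m$ are learned with errors at most $a$ and $b$. In the additive model with independent Gaussian features, our results say that a weak feature can be detected by some such test if and only if
$$|\psi^{(gcm)}|\gtrsim ab+n^{-1/2}\qquad\text{or}\qquad \psi^{(loco)}\gtrsim a^2 .$$
These are the conditions under which GCM and LOCO themselves succeed.

Section 2 defines the class of tests. Section 3 states the main results and applies them to linear, additive and single index models. Section 4 extends the bounds to other wrapper methods, and Section 5 concludes. Proofs are in the appendices.

### 1.1 Related work

**Conditional independence tests.** Shah and Peters [2] proved that conditional independence is untestable without restrictions, and proposed accuracy of two regressions as the restriction. Scheidegger et al. [5] introduced the weighted GCM. The closest optimality result is due to Niu et al. [6], who showed that GCM is most powerful against generalized partially linear local alternatives. We treat all local alternatives, for model-agnostic tests.

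The Projected Covariance Measure [7] detects uncorrelated effects by also regressing a learned transformation of $X$ on $Z$. Our results show that some such addition is necessary for root-$n$ power.

**Structure-agnostic lower bounds.** Balakrishnan et al. [8] showed that $ab+n^{-1/2}$ is the minimax rate for estimating $\psi^{(gcm)}$ from black-box fits. Recent work [10, 11] sharpens the rates in partially linear models by using the learner's function class as well as its accuracy. These are worst-case rates for one functional. Our bounds concern power at each individual alternative, and two of them have exact constants.

**Borrowed ideas.** Lemma 1 is a quantitative form of the idea in [2] of hiding a variable in the fine structure of $Z$, using random cells as in [8, 9]. The first step of Lemma 3 is the classical decomposition of a centered law into two-point laws; see [12], and [13] for its use in privacy-constrained signaling. Lemma 5 uses concavification [14]. Clipped scores are standard in robust testing [15].

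### 1.2 Contributions

- We give the efficiency bound for model-agnostic tests against every local alternative (Theorem 1).
- We prove in finite samples that GCM and LOCO together are optimal up to constants (Theorem 2).
- We find the exact power bound when learning errors are not negligible, and determine when LOCO attains it (Theorem 3 and Corollary 1).
- We show that further regressions among the original variables do not improve the first two bounds (Theorem 4).

## 2 Feature selection method comparison

### 2.1 Model-agnostic tests and relative efficiency

We observe $n$ independent copies of $(X,Y)$. Fix $\alpha\in(0,1/2)$ and a constant $M$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The null class $\mathcal Q$ consists of all laws with
$$f=g,\qquad E[(Y-g)^6\mid X]\le M^6,\qquad \|\xi\|_6\le M .$$

The *learners* $\hat g,\hat m$ are functions of $Z$ computed from the data in any measurable way. Learners and tests may be randomized. For tolerances $a,b>0$, define
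$$\|(U,V)\|_{a,b}=\max\Big\{\frac{\|U\|_2}{a},\frac{\|V\|_2}{b},\frac{\|U\|_6}{M},\frac{\|V\|_6}{M}\Big\},\qquad \mathrm{err}_P=\|(\hat g-g_P,\ \hat m-m_P)\|_{a,b}.$$
The norms in $\mathrm{err}_P$ are over a fresh draw from $P$.

**Definition 2.1 (Agnostic test).** A test is *agnostic* at level $\alpha$ if
$$Q(\text{reject and }\mathrm{err}_Q\le1)\le\alpha\qquad\text{for all }Q\in\mathcal Q .$$
A sequence of tests with tolerances $(a_n,b_n)$ is agnostic if this holds with $\alpha+o(1)$ in place of $\alpha$, uniformly in $Q$.

Such a test may use the data in any way. It is only required to be valid when the learners are accurate.

Under local alternatives, an asymptotically normal statistic with relative variability RV, in the sense of [1], has limiting power $\Phi(1/\mathrm{RV}-z_\alpha)$. Relative efficiency is the ratio of the values of $\mathrm{RV}^{-2}$. A bound on power is therefore a bound on relative efficiency.

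### 2.2 GCM and LOCO

Our impossibility results allow any learners. The tests we construct use *held-out* learners, fitted on the first $n_0\le n/2$ observations. A bar denotes an average over the other $n'=n-n_0$. For a bounded weight $w(Z)$ and a held-out fit $\hat f$ of the full model, let
$$\hat\psi^{(gcm)}_w=\overline{w\,(X_j-\hat m)(Y-\hat g)},\qquad \hat\psi^{(loco)}=\overline{(Y-\hat g)^2-(Y-\hat f)^2}.$$
Given the training data,
$$E\,\hat\psi_w^{(gcm)}=E[w\gamma]+E[w(\hat m-m)(\hat g-g)].\tag{2.1}$$

For a summand $s$ with sample standard deviation $\hat\sigma$, let $\mathsf T(s,\beta)$ be the test that rejects when
$$\sqrt{n'}(\bar s-\beta)>z_\alpha\max(\hat\sigma,1/\log n).$$
The *GCM test with weight $w$* takes $s=w(X_j-\hat m)(Y-\hat g)$ and $\beta=\|w\|_\infty ab$. It is agnostic by (2.1) and Lemma 6.

## 3 Main results: efficiency bounds

### 3.1 GCM is efficient

Let $P_0$ be a null law and write $\epsilon=Y-g$.

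**Assumption 1.** Under $P_0$, $Z$ has no atoms and $X_j\perp Y\mid Z$. The conditional variances $v_X(Z)$ of $\xi$ and $v_Y(Z)$ of $\epsilon$ are bounded away from zero. The conditional sixth moments of $\xi$ and $\epsilon$ given $Z$ are at most $(M/4)^6$.

A *local alternative with score $\ell$* is a sequence $P_n$ with
$$\int\big[\sqrt n\,(dP_n^{1/2}-dP_0^{1/2})-\tfrac12\ell\,dP_0^{1/2}\big]^2\to0 .$$
Here $\ell$ is any centered element of $L^2(P_0)$. Define
$$\Gamma(Z)=E[\xi\epsilon\ell\mid Z],\qquad I(\ell)=E\Big[\frac{\Gamma^2}{v_Xv_Y}\Big].$$
The function $\Gamma/\sqrt n$ is the first-order conditional covariance of $X_j$ and $Y$.

**Theorem 1.** *Let Assumption 1 hold. Suppose that $\sqrt n\min(a_n,b_n)\to\infty$ and $P_0(\mathrm{err}_{P_0}\le1/2)\to1$. Let $P_n$ be a local alternative with score $\ell$.*

*(i) Every agnostic sequence of tests satisfies*
$$\limsup_n P_n(\text{reject})\le\Phi\big(\sqrt{I(\ell)}-z_\alpha\big).$$
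*This holds even if validity is required only at nulls with $X_j\perp Y\mid Z$.*

*(ii) If the learners are held out, $n_0=o(n)$ and $\sqrt n\,a_nb_n\to0$, then the GCM test with a bounded weight $w\ne0$ has limiting power*
$$\Phi\Big(\frac{E[w\Gamma]}{\sqrt{E[w^2v_Xv_Y]}}-z_\alpha\Big).$$
*The weight $\Gamma/(v_Xv_Y)$ attains the bound in (i) if it is bounded and nonzero. If it is unbounded, its truncations approach the bound.*

The tolerances in (i) may exceed $n^{-1/2}$ by an arbitrarily slowly growing factor. So even with nearly parametric learners, no agnostic test has local power above $\alpha$ when $\Gamma=0$.

**Example 3.1.** Let the noise be $N(0,1)$ and independent of $X$, and let $t>0$.

- In the linear model with $\beta_j=t/\sqrt n$, we have $\Gamma=tv_X$. The unweighted GCM is efficient, in agreement with [6].
- In the additive model with $X_j$ independent of $Z$ and effect $h(X_j)/\sqrt n$, both $\Gamma$ and $v_X$ are constant. The unweighted GCM, with the appropriate sign, is efficient for *every* $h\in L^2$.
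- Consider the single index model $f=\eta(X^T\beta)$ with Gaussian features, bounded continuous $\eta'>0$ and $\beta_j=t/\sqrt n$. The efficient weight is $\eta'(Z^T\beta_{-j})$, and the unweighted GCM has efficiency $(E\eta')^2/E[\eta'^2]$.

### 3.2 GCM and LOCO are complete

We next allow signals of larger order and learners of any accuracy. For the rest of Section 3, the alternative $P$ is
$$Y=f(X)+\epsilon,\qquad \epsilon\sim N(0,1)\text{ independent of }X.$$

**Assumption 2.** $Z$ has no atoms. For some $R\in[1,M/10]$, almost surely, $E[|\xi|\mid Z]\ge1/R$, $E[\xi^6\mid Z]\le R^6$, and
$$P(\xi\in H\mid Z)\le\tfrac18P(-2\xi\in H\mid Z)\quad\text{for all Borel }H\subset\{|x|>R\}.$$

The last condition is vacuous if $|\xi|\le R$. For large $R$ it also holds for nondegenerate jointly Gaussian features, and for Laplace or $t_\nu$ residuals ($\nu>6$) independent of $Z$.

**Theorem 2.** *Let $\delta\in(0,1/3)$. There are constants $c\in(0,1)$, $C_0$ and $C$, depending only on $R,M,\alpha,\delta$, with the following property. Let $n^{-1/2}\le a\le1$ and $0<b\le1$. Suppose that $P$ satisfies Assumption 2, that $P(\mathrm{err}_P\le1/2)\ge1-\delta$, and that the effect is weak in the sense that*
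$$\|\tilde f\,1\{|\tilde f|>c\}\|_2\le c/\sqrt n .\tag{3.1}$$

*(i) If*
$$\psi^{(loco)}\le ca^2\qquad\text{and}\qquad\|\gamma\|_2\le c(ab+n^{-1/2}),$$
*then every agnostic test has power at most $\alpha+2\delta$ at $P$.*

*(ii) Let the learners be held out and $|w|\le1$. Reject when $|\hat\psi_w^{(gcm)}|>C_0(ab+n^{-1/2})$ or $\hat\psi^{(loco)}>C_0a^2$. This test is agnostic. Its power at $P$ is at least $1-3\delta$ in each of the following cases:*

- *$|E[w\gamma]|\ge C(ab+n^{-1/2})$;*
- *$\psi^{(loco)}\ge Ca^2$ and $P(\|\hat f-f\|_2\le a)\ge1-\delta$.*

Part (i) applies even to a test designed with full knowledge of $P$. The two parts match whenever $\|\gamma\|_2\lesssim|E[w\gamma]|$, with constants that do not otherwise depend on $p$ or on the shape of $f$.

With $w=1$, this covers homoscedastic linear designs and additive models with independent features. By Stein's identity it also covers Gaussian single index models with $\eta'$ bounded above and away from zero. Theorem 3 will allow $\gamma$ of any shape.

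**Example 3.2.** In the additive model with independent standardized features, $\gamma\equiv\rho\sqrt{\psi^{(loco)}}$, where $\rho=\operatorname{Corr}(\xi,\tilde f)$. The smallest detectable effect is
$$\sqrt{\psi^{(loco)}}\asymp\min\Big\{a,\ \frac{ab+n^{-1/2}}{|\rho|}\Big\}.$$
For weak signals, Assumption (A) of [1] favors GCM when $|\rho|>1/2$. Once learning errors must be tolerated, the crossover is at $|\rho|\asymp b+1/(a\sqrt n)$, which typically tends to zero.

### 3.3 The exact bound

The exact constants depend on how easily an effect can be imitated by a hidden confounder. For $u(X)\in L^2$, write $\gamma_u=E[\xi u\mid Z]$.

**Definition 3.1 (Mask).** A *mask* for $u$ is a random variable $U$, defined jointly with $X$, such that $E[U\mid X]=u$. Its *leak* is $V=E[\xi\mid U,Z]$. If $\gamma_u=0$, let
$$\|u\|_*=\inf\{\|U\|_2:\ U\text{ is a mask for }u\text{ with leak }0\}.$$

The mask is the error that the confounder causes in the outcome regression. The leak is the error that it causes in the feature regression. By Lemma 3, $\|\cdot\|_*$ is a norm equivalent to $\|\cdot\|_2$ on $\{\gamma_u=0\}$.

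Fix $g$, a feature law satisfying Assumption 2, and $h(X)\in L^6$ with $E[h\mid Z]=0$. Let $P_n$ have regression function $g+t_nh$. Suppose that $t_n,a_n,b_n\to0$ and
$$\sqrt n\,t_n\to\tau\in(0,\infty],\qquad \frac{a_n}{t_n}\to A\in(0,\infty],\qquad\frac{a_nb_n}{t_n}\to B\in[0,\infty).$$
As in [1], we evaluate power where the learners are accurate, so we assume $\mathrm{err}_{P_n}\to0$ in probability. Define the closed convex set
$$K=\begin{cases}\{u:\|\gamma_u\|_1\le B\},&A=\infty,\\ \{u:\gamma_u=0,\ \|u\|_*\le A\},&A<\infty,\end{cases}$$
and let $D=\min_{u\in K}\|h-u\|_2$.

**Theorem 3.** *In this setting the following hold. The existence claims assume held-out learners with $n_0=o(n)$.*

*(i) Let $\tau<\infty$. Every agnostic sequence has asymptotic power at most $\Phi(\tau D-z_\alpha)$, and there are agnostic sequences that come arbitrarily close to this value.*

*(ii) Let $\tau=\infty$. Suppose that $h\in(1-\delta)K$ for some $\delta\in(0,1)$, and that*
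$$\sqrt n\,t_n\|h\,1\{t_n|h|>c\}\|_2\to0\quad\text{for every }c>0.\tag{3.2}$$
*Then every agnostic sequence has asymptotic power at most $\alpha$.*

*(iii) There is a single agnostic sequence, depending only on the learners, $\alpha$ and $(a_n,b_n)$, whose power tends to one whenever $\tau=\infty$ and $h\notin K$.*

Condition (3.2) holds for bounded $h$. It also holds for polynomials in Gaussian features when $t_n$ decays like a power of $n$.

When learning error dominates sampling error, the sharp threshold is therefore
$$t_n\|\gamma_h\|_1=a_nb_n\quad\text{if }\gamma_h\ne0,\qquad\qquad t_n\|h\|_*=a_n\quad\text{if }\gamma_h=0 .$$
A weighted GCM attains the first. The next result compares LOCO with the second.

**Corollary 1.** *Let $\tau=\infty$, $A<\infty$, $\gamma_h=0$ and $\delta>0$. Let the learners be held out, with $\|\hat f-f\|_2=o_P(a_n)$. Modify $\hat f$ by clipping $\hat f-\hat g$ at $\pm\kappa_na_n$, where $\kappa_n\to\infty$ and $\kappa_n=o(\min(\sqrt n\,a_n,1/a_n))$.*

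*The test that rejects when $\hat\psi^{(loco)}>(1+\delta)^2a_n^2$ is agnostic. Its power tends to one if $\|h\|_2>(1+\delta)A$, and to zero if $\|h\|_2<(1+\delta)A$. Moreover, $\|h\|_*\ge\|h\|_2$, with equality if and only if*
$$E[\xi\mid h(X),Z]=0.$$

**Example 3.3.** Let $X_j\sim N(0,1)$ be independent of $Z$. For even effects, such as the quadratic and cosine examples in [1], LOCO attains the exact boundary as $\delta\to0$. The effect $h=X_j^3-3X_j$ is also uncorrelated with $X_j$, but it determines $X_j$ when $|h|>2$. For this effect, some agnostic test strictly beats both GCM and LOCO.

**Example 3.4.** Let $X_j\sim\mathrm{Binomial}(2,\theta)$ be a genotype independent of $Z$, with $\theta<1/2$. The dominance effect
$$h(0)=\theta^2,\qquad h(1)=-\theta(1-\theta),\qquad h(2)=(1-\theta)^2$$
has $\gamma_h=0$ and $\|h\|_2^2=\theta^2(1-\theta)^2$. A leak-free mask has $E[X_j\mid U]=2\theta$, so by Jensen's inequality
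$$EU^2=\frac{E[X_jU^2]}{2\theta}\ge\frac{E[X_jh^2]}{2\theta}=\theta(1-\theta)^3 .$$
To attain equality, put $U=h(X_j)$ if $X_j>0$. If $X_j=0$, put $U=h(2)$ with probability $\theta/(1-\theta)$ and $U=h(1)$ otherwise.

Hence $\|h\|_*^2/\|h\|_2^2=(1-\theta)/\theta$. At allele frequency $5\%$, the optimal test detects values of $\psi^{(loco)}$ that are 19 times smaller than LOCO requires. The constants in Theorem 2 cannot be taken independent of the feature law.

## 4 Extension to other wrapper methods

Dropout and Lazy-VI [16] rely on the fit of the full model. Shapley-type methods fit many subsets of features. One might hope to pass our bounds by assuming that all these fits are accurate too.

Consider any collection of regressions $r_P=E_P[W\mid X_J]$, where $J\subset\{1,\dots,p\}$ and $W$ is $Y$ or a feature, with arbitrary fits $\hat r$. Enlarge the maximum defining $\mathrm{err}_P$ to include $\|\hat r-r_P\|_2/a$ when $W=Y$, and $\|\hat r-r_P\|_2/b$ when $W$ is a feature. This weakens the validity requirement of Definition 2.1.

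**Theorem 4.** *If $X$ has a Lebesgue density, then Theorems 1(i) and 2(i) remain true with this enlarged error.*

## 5 Conclusion

GCM and LOCO describe the two ways in which regression accuracy can certify a feature. GCM is efficient at the root-$n$ scale, and LOCO covers the remaining detectable effects up to a constant that we have characterized. To improve on their rates, a method must rely on something else, such as smoothness, knowledge of the feature law, or regressions of transformed features.

Theorems 2 and 3 use Gaussian noise and treat the tolerances as given. The test in Theorem 3(iii) is a theoretical construction, and a practical version remains open.

## References

1. C. Zheng and G. Raskutti. Comparing model-agnostic feature selection methods through relative efficiency. arXiv:2508.14268, 2025.
2. R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 2020.
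3. J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani and L. Wasserman. Distribution-free predictive inference for regression. *JASA* 113, 2018.
4. B. D. Williamson, P. B. Gilbert, N. R. Simon and M. Carone. A general framework for inference on algorithm-agnostic variable importance. *JASA* 118, 2023.
5. C. Scheidegger, J. Hörrmann and P. Bühlmann. The weighted generalised covariance measure. *JMLR* 23, 2022.
6. Z. Niu, A. Chakraborty, O. Dukes and E. Katsevich. Reconciling model-X and doubly robust approaches to conditional independence testing. *Ann. Statist.* 52, 2024.
7. A. R. Lundborg, I. Kim, R. D. Shah and R. J. Samworth. The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* 52, 2024.
8. S. Balakrishnan, E. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
9. J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.* 3, 2009.
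10. Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
11. H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.
12. I. Pinelis. Optimal two-value zero-mean disintegration of zero-mean random variables. *Electron. J. Probab.* 14, 2009.
13. Z. Xu and W. Zhao. Privacy-constrained signals. arXiv:2511.21196, 2025.
14. E. Kamenica and M. Gentzkow. Bayesian persuasion. *Amer. Econ. Rev.* 101, 2011.
15. H. Rieder. *Robust Asymptotic Statistics*. Springer, 1994.
16. Y. Gao, A. Stevens, G. Raskutti and R. Willett. Lazy estimation of variable importance for large neural networks. *ICML*, 2022.
17. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## Appendix A: Auxiliary results

We use a standard consequence of local asymptotic normality and the Neyman–Pearson lemma [17, Chapters 15 and 25].

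**(NP)** Consider two local alternatives at the same law, with scores $\ell$ and $\ell'$. If a sequence of events has probability at most $\alpha+o(1)$ under $\ell'$, then it has probability at most $\Phi(\|\ell-\ell'\|_2-z_\alpha)+o(1)$ under $\ell$.

### A.1 Hiding a confounder

**Lemma 1.** *Let $(X,Y,S)$ be a random vector such that $Z$ has no atoms, and let $\bar Q$ be the law of $(X,Y)$. Let $g,m$ be functions of $Z$ and $U,V$ functions of $(Z,S)$, with*
$$E[Y\mid X,S]=g+U,\qquad E[X_j\mid Z,S]=m+V.$$
*Suppose that $E[(Y-g-U)^6\mid X,S]\le M^6$, $\|X_j-m-V\|_6<M$ and $\|(U,V)\|_{a,b}<1-\delta$. Then every agnostic test of level $\alpha$ satisfies*
$$\bar Q\big(\text{reject and }\|(\hat g-g,\hat m-m)\|_{a,b}\le\delta\big)\le\alpha .$$

*Proof.* Call this event $\mathcal E$. Choose a measurable $s$ such that $(Z,s(Z,\omega))$ has the law of $(Z,S)$ when $\omega$ is uniform on $[0,1]$ and independent of $Z$.

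Partition $\mathbb R^{p-1}$ into dyadic cubes of side $2^{-k}$, and let $c(z)$ be the cube containing $z$. Since $Z$ has no atoms, $\pi_k=\sum_cP(Z\in c)^2\to0$. Give the cubes independent uniform labels $\omega=(\omega_c)$, and put $s_\omega(z)=s(z,\omega_{c(z)})$.

Let $Q_\omega$ keep the law of $Z$ and, given $Z=z$, draw $(X_j,Y)$ from its law given $(Z,S)=(z,s_\omega(z))$. By Fubini's theorem, for almost every $\omega$ the conditional moment bound in $\mathcal Q$ holds, and
$$f_{Q_\omega}=g_{Q_\omega}=g+U(\cdot,s_\omega),\qquad m_{Q_\omega}=m+V(\cdot,s_\omega).$$

For every integrable $F$, as $k\to\infty$,
$$\int F(z,s_\omega(z))\,dP_Z(z)\to E\,F(Z,S)\quad\text{in probability}.\tag{A.1}$$
Indeed, the left side has the stated mean, and for bounded $F$ its variance is at most $\|F\|_\infty^2\pi_k$. The general case follows by truncation.

Apply (A.1) to $U^2,V^2,U^6,V^6$ and $E[(X_j-m-V)^6\mid Z,S]$. With probability tending to one, $Q_\omega\in\mathcal Q$ and $\|(g_{Q_\omega}-g,m_{Q_\omega}-m)\|_{a,b}\le1-\delta$. For such $\omega$, the event $\mathcal E$ implies $\mathrm{err}_{Q_\omega}\le1$, so $Q_\omega^n(\mathcal E)\le\alpha$.

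The laws $E_\omega Q_\omega^n$ and $\bar Q^n$ agree on the event that $Z_1,\dots,Z_n$ lie in distinct cubes. That event has probability at least $1-n^2\pi_k$. Let $k\to\infty$. ∎

If $X_j\perp Y\mid(Z,S)$, this proof uses only nulls with $X_j\perp Y\mid Z$.

### A.2 Masks

In this subsection, Assumption 2 holds and $O(\cdot)$ hides constants depending only on $R$. Let $P$ be an alternative as in Section 3.2. Let $P_u$ have the same feature law as $P$ and response $Y=g+u(X)+\epsilon$, with $\epsilon\sim N(0,1)$ independent of $X$.

**Lemma 2.** *Let $0<\delta\le1/2$. Suppose that $u$ has a mask with $|U|\le3/8$, $\|U\|_2<(1-\delta)a$ and $\|V\|_2<(1-\delta)b$. Then every agnostic test satisfies $P_u(\text{reject and }\mathrm{err}_P\le\delta)\le\alpha$.*

*Proof.* Let $\varphi$ be the standard normal density and $\mu_1=\int|y|\varphi(y)\,dy>3/4$. Given $(X,U)$, draw $\epsilon$ with density
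$$\varphi(y)\{1+(U-u)\operatorname{sgn}(y)/\mu_1\}.$$
This is a density because $|U-u|\le3/4$. Put $Y=g+u+\epsilon$.

Since $E[U-u\mid X]=0$, the pair $(X,Y)$ has law $P_u$. Also $E[Y\mid X,U]=g+U$. The even conditional moments of $\epsilon$ are Gaussian, so the conditional $L^6$ norm of $Y-g-U$ is at most $15^{1/6}+3/4<M$. Finally, $\|V\|_6\le R\le M/10$ and $\|\xi-V\|_6\le2R$. Apply Lemma 1 with $S=U$. ∎

Masks can be *mixed*. Let $U_i$ mask $u_i$ with leak $V_i$, for $i=1,2$. Choose an independent index $\iota$ with probabilities $p_1,p_2$. Then $U=U_\iota/p_\iota$ masks $u_1+u_2$, and its leak is $E[V_\iota\mid U,Z]$. Hence
$$\|U\|_2^2=\sum_i\|U_i\|_2^2/p_i,\qquad\|V\|_2^2\le\sum_ip_i\|V_i\|_2^2 .\tag{A.2}$$
Taking $p_i\propto\|U_i\|_2$ gives the triangle inequality for $\|\cdot\|_*$. Note also that any $u$ with a leak-free mask has $\gamma_u=E[\xi U\mid Z]=0$.

**Lemma 3.** *If $\gamma_u=0$, then $u$ has a leak-free mask with $\|U\|_2=O(\|u\|_2)$ and $\|U\|_\infty=O(\|u\|_\infty)$.*

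*Proof.* We work conditionally on $Z=z$; all the objects below can be chosen jointly measurable in $z$. Let $\mu$ be the law of $\xi$, let $e=\int|x|\,d\mu$, and regard $u$ as a function of $\xi$.

*Step 1: $u$ vanishes outside $[-R,R]$.* The measures $\mu_\pm(dx)=2x_\pm\,\mu(dx)/e$ are probability measures. Since $\gamma_u=0$, the function $u$ has the same mean $\bar u$ under both.

If $\xi>0$, draw $\xi'\sim\mu_-$. If $\xi<0$, draw $\xi'\sim\mu_+$. Put
$$U=u(\xi)+u(\xi')-\bar u,$$
and put $U=u(0)$ if $\xi=0$. Then $E[U\mid\xi]=u$ and $|U|\le3\|u\|_\infty$. Also
$$EU^2\le\|u\|_2^2+\max_\pm\int u^2d\mu_\pm\le(1+2R^2)\|u\|_2^2 .$$
For bounded $F$,
$$E[\xi F(U)]=\frac2e\iint_{xx'<0}x\,|x'|\,F\big(u(x)+u(x')-\bar u\big)\,\mu(dx)\,\mu(dx')=0,$$
because the integrand changes sign when $x$ and $x'$ are swapped. So the mask is leak-free.

*Step 2: general $u$.* We move the tails inward by pairing $x$ with $-x/2$. By Assumption 2 and the Radon–Nikodym theorem, there is a function $0\le r\le1/8$ such that
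$$\int r(y)F(-2y)\,\mu(dy)=\int_{|x|>R}F(x)\,\mu(dx)\quad\text{for all integrable }F.\tag{A.3}$$
The operator $\mathcal T\phi(y)=2r(y)\phi(-2y)$ has norm at most $1/4$ on $L^\infty(\mu)$. By (A.3) it has norm at most $1/\sqrt2$ on $L^2(\mu)$. So $\phi=\sum_{i\ge0}(-\mathcal T)^iu$ solves $\phi+\mathcal T\phi=u$, and both its norms are at most four times those of $u$.

Given $\xi=y$, let
$$U'=\begin{cases}2\phi(y)&\text{with probability }\tfrac12\,1\{|y|>R\},\\ 2\phi(-2y)&\text{with probability }r(y),\\ 0&\text{otherwise.}\end{cases}$$
Then $U'$ masks $u-\phi\,1_{[-R,R]}$, with $|U'|\le2\|\phi\|_\infty$ and $EU'^2\le6\|\phi\|_2^2$. For bounded $F$ with $F(0)=0$, (A.3) gives
$$E[\xi F(U')]=\int_{|x|>R}\frac x2\,F(2\phi(x))\,d\mu+\int_{|x|>R}\Big(-\frac x2\Big)F(2\phi(x))\,d\mu=0 .$$
Since $E\xi=0$, the same holds for all bounded $F$, so $U'$ is leak-free.

It follows that the remainder $\phi\,1_{[-R,R]}$ is uncorrelated with $\xi$. Mask it by Step 1, and mix the two masks with equal probabilities. ∎

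Let $e(Z)=E[|\xi|\mid Z]$. Every $u\in L^2$ splits as
$$u=u^\circ+k_u\operatorname{sgn}\xi,\qquad k_u=\gamma_u/e .$$
Here $\gamma_{u^\circ}=0$, $\|k_u\|_\infty\le\|u\|_\infty$, and $\|k_u\|_2\le R\|\gamma_u\|_2\le R^2\|u\|_2$. Lemma 3 masks the first term, and the next lemma masks the second.

**Lemma 4.** *Let $\eta\in(0,1)$, $\lambda>0$ and $\|u\|_\infty\le\eta^2$. Then $k_u\operatorname{sgn}\xi$ has a mask with $|U|\le\eta$ and*
$$\|U\|_2^2\le\lambda\|\gamma_u\|_1+\frac{R^2\|\gamma_u\|_2^2}{\eta^2},\qquad(1-\eta)^2\|V\|_2^2\le\frac{\|\gamma_u\|_1}{\lambda}+\frac{\|\gamma_u\|_2^2}{\eta^2}.$$

*Proof.* Where $k_u=0$, put $U=0$. Elsewhere, let $\rho(Z)$ be the point of $[|k_u|/\eta,\ \eta]$ nearest to $\sqrt{|\gamma_u|/\lambda}\,/e$. Draw a sign $S$ with $E[S\mid X]=\rho\operatorname{sgn}\xi$, and put $U=Sk_u/\rho$.

This is a mask with $|U|\le\eta$ and $U^2\le\max(\lambda|\gamma_u|,\ k_u^2/\eta^2)$. By Bayes' rule,
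$$V=\frac{S\rho e}{1+S\rho\,E[\operatorname{sgn}\xi\mid Z]}.$$
Thus $(1-\eta)^2V^2\le\rho^2e^2\le\max(|\gamma_u|/\lambda,\ \gamma_u^2/\eta^2)$. ∎

### A.3 Tools for constructing tests

A *step function* takes rational values and is constant on each cell of a finite partition into rectangles with rational or infinite endpoints. Step functions form a countable set that is dense in $L^2$ of every law. For $w(X)\in L^2$, let
$$N(w)=\sup\{\|E[w\mid S,Z]\|_2:\ E[\xi\mid S,Z]=0\},$$
where $S$ ranges over random variables defined jointly with $X$. This is a seminorm with $N(w)\le\|w\|_2$.

**Lemma 5.** *Let $w$ be a step function and $N_1>N(w)$. There are step functions $q,\chi$ of $X$ and a rational $\lambda>0$ such that $E[q+\lambda|\xi-\chi|]<N_1^2$ and, under every law $Q$ of $X$,*
$$E_Q[w\mid Z]^2\le E_Q[q\mid Z]+\lambda\,|E_Q[\chi\mid Z]| .\tag{A.4}$$

*Proof. Step 1: penalization.* Let
$$L_\lambda=\sup_S E\big[E[w\mid S,Z]^2-\lambda|E[\xi\mid S,Z]|\big],$$
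with no constraint on $S$. We claim that $\limsup_{\lambda\to\infty}L_\lambda\le N(w)^2$.

Take any $S$ with nonnegative objective, and put $p_\pm=E[\xi_\pm\mid S,Z]$. Then $E|p_+-p_-|\le\|w\|_\infty^2/\lambda$. Form $S'$ by replacing $S$ with a new symbol "erased" with probability $(1-p_-/p_+)_+$ if $\xi>0$, and with probability $(1-p_+/p_-)_+$ if $\xi<0$.

By construction, $E[\xi1_{\rm kept}\mid S,Z]=0$. Hence also $E[\xi1_{\rm erased}\mid Z]=0$, and so $E[\xi\mid S',Z]=0$. Moreover $E[|\xi|1_{\rm erased}]=E|p_+-p_-|$, which gives
$$P(\text{erased})\le P(0<|\xi|<\lambda^{-1/2})+\|w\|_\infty^2\lambda^{-1/2}\to0 .$$
The variable $F=E[w\mid S,Z]1_{\rm kept}$ is a function of $(S',Z)$. Therefore
$$N(w)^2\ge E[2wF-F^2]\ge E\big[E[w\mid S,Z]^2\big]-3\|w\|_\infty^2P(\text{erased}),$$
which proves the claim.

*Step 2: concavification.* Choose $\eta>0$ and a rational $\lambda$ with $L_\lambda+4\eta<N_1^2$. Then choose a step function $\chi$ with $\lambda\|\xi-\chi\|_1\le\eta$.

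The pair $(w,\chi)$ takes finitely many values $(w_l,\chi_l)$. Let $l(X)$ be the index of the value, and $\pi(Z)$ its conditional law. On the simplex, define
$$\Psi(\pi)=\Big(\sum_l\pi_lw_l\Big)^2-\lambda\Big|\sum_l\pi_l\chi_l\Big|,$$
and let $\bar\Psi$ be its concave envelope.

By Carathéodory's theorem, compactness and measurable selection, there is a measurable finite convex decomposition $\pi(z)=\sum_s\beta_s(z)\pi^s(z)$ with $\bar\Psi(\pi(z))=\sum_s\beta_s(z)\Psi(\pi^s(z))$. Draw $S$ with $P(S=s\mid X)=\beta_s\pi^s_{l(X)}/\pi_{l(X)}$. Then $l(X)$ has law $\pi^S(Z)$ given $(S,Z)$, so $E\,\bar\Psi(\pi(Z))\le L_\lambda+\eta$.

The function $\bar\Psi$ is concave and upper semicontinuous. It is therefore the infimum of its majorants $\pi\mapsto\sum_l\pi_lq_l$ with rational coefficients. By dominated convergence, finitely many of these give $E\,\bar\Psi(\pi(Z))$ to within $\eta$.

For each $z$, select the best of these finitely many. Alter the selection on a set of small probability so that it becomes a step function, at a further cost of at most $\eta$. Put $q(X)=q_{l(X)}(Z)$. Then $Eq\le L_\lambda+3\eta$, and (A.4) holds because every selected function majorizes $\Psi$. ∎

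**Lemma 6.** *Suppose that, given the training data, the summands $s$ are i.i.d. with $\|s\|_3$ bounded by a constant. If $Es\le\beta$, then $\mathsf T(s,\beta)$ rejects with probability at most $\alpha+o(1)$, uniformly. If $\operatorname{sd}(s)\to\sigma>0$ and $\sqrt{n'}(Es-\beta)\to\mu\in(-\infty,\infty]$, the rejection probability tends to $\Phi(\mu/\sigma-z_\alpha)$.*

*Proof.* If $\operatorname{sd}(s)\le1/\log^2n$, the first claim follows from Chebyshev's inequality. Otherwise the Berry–Esseen error is $O(n^{-1/2}\log^6n)$. Also $\hat\sigma^2-\operatorname{Var}(s)=O_P(n^{-1/3})$ by the von Bahr–Esseen inequality, so $\hat\sigma/\operatorname{sd}(s)\to1$. Both claims follow. ∎

## Appendix B: Proofs of Theorems

### B.1 Proof of Theorem 1

Let $\mathcal F$ be the set of bounded functions $F(X)$ with $E[F\mid Z]=0$. Let $\mathcal F^\circ$ consist of those that also have $E[F\xi\mid Z]=0$. Define $\mathcal G$ and $\mathcal G^\circ$ in the same way for functions of $(Y,Z)$, with $\epsilon$ in place of $\xi$.

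Let $\mathcal H$ be the linear space of finite sums
$$\ell'=\zeta(Z)+F_0+G_0+\sum_{l\ge1}F_lG_l .$$
Here $\zeta$ is bounded and centered, $F_l\in\mathcal F$, $G_l\in\mathcal G$, and for each $l\ge1$ either $F_l\in\mathcal F^\circ$ or $G_l\in\mathcal G^\circ$.

*Step 1: no agnostic test detects a score in $\mathcal H$.* Fix $\ell'\in\mathcal H$ and a small $\eta>0$. Put $(\rho_l,\rho_l')=(\eta,1/(\eta\sqrt n))$ if $F_l\in\mathcal F^\circ$, and reverse the two values otherwise.

Draw $Z$ with density $1+\zeta/\sqrt n$ relative to its law under $P_0$, and draw independent fair signs $S=(S_l)$. Given $(Z,S)$, draw $X_j$ and $Y$ independently, with densities
$$1+\frac{F_0}{\sqrt n}+\sum_{l\ge1}\rho_lS_lF_l\qquad\text{and}\qquad1+\frac{G_0}{\sqrt n}+\sum_{l\ge1}\rho'_lS_lG_l$$
relative to their conditional laws under $P_0$. For small $\eta$ and large $n$, both densities lie in $[1/2,2]$.

The terms with coefficient $\eta$ do not change the conditional means. Hence $U$ and $V$ in Lemma 1 are uniformly $O(n^{-1/2})$. It follows that $\|(U,V)\|_{a_n,b_n}\to0$ and that the moment conditions of that lemma hold.

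Averaging over $S$ gives, uniformly,
$$d\bar Q_n/dP_0=1+\ell'/\sqrt n+O(1/n).$$
So $\bar Q_n$ is a local alternative with score $\ell'$, and norms under $\bar Q_n$ and $P_0$ agree up to a factor $1+o(1)$. By contiguity, $\bar Q_n(\mathrm{err}_{P_0}\le1/2)\to1$. Lemma 1 with $\delta=3/4$ now gives $\bar Q_n(\text{reject})\le\alpha+o(1)$. By (NP),
$$\limsup_nP_n(\text{reject})\le\Phi(\|\ell-\ell'\|_2-z_\alpha).$$

*Step 2: the distance from $\ell$ to $\mathcal H$ is $\sqrt{I(\ell)}$.* Let $\mathcal W=\{w(Z)\xi\epsilon:w\in L^2\}$. By conditional independence, $\mathcal W\perp\mathcal H$. The projection of $\ell$ on $\mathcal W$ is $\Gamma\xi\epsilon/(v_Xv_Y)$, whose norm is $\sqrt{I(\ell)}$. It remains to show that $\mathcal H+\mathcal W$ is dense in the centered part of $L^2(P_0)$.

First, $\mathcal F^\circ$ is dense in $\{F(X)\in L^2:E[F\mid Z]=E[F\xi\mid Z]=0\}$. To see this, truncate $F$ to a bounded $F'$ and take
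$$F'-E[F'\mid Z]-\frac{E[\xi F'\mid Z]}{E[|\xi|\mid Z]}\big(\operatorname{sgn}\xi-E[\operatorname{sgn}\xi\mid Z]\big).$$
The denominator is bounded below, by Assumption 1 and Hölder's inequality. The same argument applies to $\mathcal G^\circ$.

Products of a bounded function of $X$ and a bounded function of $(Y,Z)$ span a dense subspace of $L^2(P_0)$. After centering each factor given $Z$, it suffices to treat $FG$ with $F\in\mathcal F$ and $G\in\mathcal G$.

Write $F=d_1(Z)\xi+F^\perp$ and $G=d_2(Z)\epsilon+G^\perp$ by conditional projection. The coefficients $d_1,d_2$ are bounded, and
$$FG=F^\perp G+d_1\xi\,G^\perp+d_1d_2\,\xi\epsilon .$$
The first term lies in the closure of $\mathcal H$, by approximating $F^\perp$ from $\mathcal F^\circ$. So does the second, by approximating first $G^\perp$ from $\mathcal G^\circ$ and then $d_1\xi$ from $\mathcal F$. The third lies in $\mathcal W$. This proves (i).

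*Step 3: attainment.* The hypotheses of (ii) force $a_n,b_n\to0$. By interpolation between $L^2$ and $L^6$, the learners' errors tend to zero in $L^4$. Under $P_0$, the GCM summand therefore differs from $w\xi\epsilon$ by a term with mean $O_P(a_nb_n)$ and $L^2$ norm $o_P(1)$. Hence
$$\sqrt{n'}\,(\hat\psi_w^{(gcm)}-\beta)=n^{-1/2}\sum_{i\le n}w(Z_i)\xi_i\epsilon_i+o_P(1),\qquad\hat\sigma^2\to E[w^2v_Xv_Y].$$
Under $P_n$, Le Cam's third lemma shifts the normal limit by $E[w\xi\epsilon\ell]=E[w\Gamma]$. ∎

### B.2 Proof of Theorem 2

Let $h=\tilde f\,1\{|\tilde f|\le c\}$.

*(i)* By (3.1) and the hypotheses, $\|h\|_2\le\sqrt c\,a$ and $\|\gamma_h\|_2=O(c(ab+n^{-1/2}))$. Lemma 3 gives a leak-free mask for $h^\circ$ with supremum norm $O(c)$ and $L^2$ norm $O(\sqrt c\,a)$.

If $ab<n^{-1/2}$, take $u=h^\circ$ with this mask. If $ab\ge n^{-1/2}$, take $u=h$. In this second case $\|\gamma_h\|_2=O(cab)$. Lemma 4 with $\eta=1/6$ and $\lambda=a/b$ then masks $k_h\operatorname{sgn}\xi$, and we mix the two masks with equal probabilities.

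In both cases, for small $c$,
$$|U|\le\tfrac13,\qquad\|U\|_2=O(\sqrt c\,a),\qquad\|V\|_2=O(\sqrt c\,b),\qquad\|\tilde f-u\|_2=O(c/\sqrt n).\tag{B.1}$$
Lemma 2 gives $P_u(\text{reject and }\mathrm{err}_P\le1/2)\le\alpha$. By Pinsker's inequality, the total variation distance between $P^n$ and $P_u^n$ is at most $\sqrt n\|\tilde f-u\|_2/2$, which is at most $\delta$ for small $c$. Adding $P(\mathrm{err}_P>1/2)\le\delta$ proves (i).

*(ii)* Condition on training data with $\mathrm{err}\le1$.

By (2.1), the mean of the GCM summand is within $ab$ of $E[w\gamma]$. Under a null, its $L^2$ norm is at most $4M^2$. Under $P$, it is the sum of a term with bounded $L^2$ norm and $w(X_j-\hat m)(\tilde f-h)$, whose $L^1$ norm is $O(n^{-1/2})$. In both cases
$$E\big|\hat\psi^{(gcm)}_w-E[w\gamma]\big|\le ab+C'n^{-1/2}.$$
By Markov's inequality, the GCM part has size at most $\alpha/2$ for large $C_0$. It has the stated power for $C$ large relative to $C_0$.

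For LOCO, put $d_g=f-\hat g$ and $d_f=f-\hat f$, and let $\|\cdot\|_n$ be the empirical norm on the test observations. The summand is
$$d_g^2-d_f^2+2(Y-f)(d_g-d_f).$$
Given the features, the average of the last term has mean zero and standard deviation at most $2M(\|d_g\|_n+\|d_f\|_n)/\sqrt{n'}$. So for any $\delta'>0$ there is $C''$ such that, with probability at least $1-\delta'$,
$$\tfrac12\|d_g\|_n^2-\tfrac32\|d_f\|_n^2-\frac{C''}n\ \le\ \hat\psi^{(loco)}\ \le\ \tfrac32\|d_g\|_n^2+\frac{C''}n .$$

Under a null, $E\|d_g\|_n^2\le a^2$. Since $1/n\le a^2$, Markov's inequality gives size at most $\alpha/2$ for large $C_0$.

Under $P$, we have $\|d_g\|_n^2\ge\frac12\|h\|_n^2-\|\hat g-g\|_n^2$. The variable $\|h\|_n^2$ has mean at least $\psi^{(loco)}-1/n$ and variance at most $\psi^{(loco)}/n'$. Since $n\psi^{(loco)}\ge C$, it exceeds $\psi^{(loco)}/2$ with probability at least $1-\delta'$ for large $C$. When $\|\hat f-f\|_2\le a$, each of $\|\hat g-g\|_n^2$ and $\|d_f\|_n^2$ is at most $a^2/\delta'$ with probability at least $1-\delta'$. Take $\delta'=\delta/4$ and $C$ large. ∎

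### B.3 Proof of Theorem 3

**Upper bounds on power.** In (ii), let $u=h$. In (i), fix $\delta\in(0,1)$ and let $u$ be $1-\delta$ times the projection of $h$ on $K$.

In both cases $u\in(1-\delta)K$. Also, (3.2) holds with $u$ in place of $h$; for $\tau<\infty$ this is automatic. Choose $c_n\to0$ so slowly that $t_n/c_n\to0$ and that $h_n=u\,1\{t_n|u|\le c_n\}$ satisfies $\sqrt n\,t_n\|h_n-u\|_2\to0$.

We construct functions $u_n$ with $\sqrt n\|u_n-t_nu\|_2\to0$ that satisfy Lemma 2 for large $n$, with some fixed $\delta'>0$ in place of $\delta$.

*Case $A=\infty$, $B=0$.* Since $\gamma_u=0$, we have $\|h_n^\circ-u\|_2=O(\|h_n-u\|_2)$. Take $u_n=t_nh_n^\circ$. Lemma 3 gives a leak-free mask with supremum norm $O(c_n)$ and $L^2$ norm $O(t_n)=o(a_n)$.

*Case $A=\infty$, $B>0$.* Take $u_n=t_nh_n$. Here $t_n\sim a_nb_n/B=o(\min(a_n,b_n))$. Apply Lemma 4 to $u_n$ with $\lambda=a_n/b_n$ and a small fixed $\eta$. The resulting mask has
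$$\|U\|_2^2\le(1-\delta+o(1))a_n^2,\qquad(1-\eta)^2\|V\|_2^2\le(1-\delta+o(1))b_n^2 .$$
Mix it, with probabilities $1-\eta$ and $\eta$, with the mask of $u_n^\circ$ from Lemma 3. By (A.2), the result meets the requirements for small $\eta$.

*Case $A<\infty$.* Again $\gamma_u=0$, and we take $u_n=t_nh_n^\circ$. Choose a leak-free mask of $u$ with norm below $(1-\delta/2)A$. Clipping it at a high level gives a bounded leak-free mask of some $u'$ with $\|u-u'\|_2\le\eta$.

Lemma 3 masks $h_n^\circ-u'$ with $L^2$ norm $O(\eta)+o(1)$ and supremum norm $O(c_n/t_n)$. Mix these two masks with probabilities $1-\eta$ and $\eta$, and multiply by $t_n$. The result is a leak-free mask of $u_n$ with $\|U\|_\infty\to0$ and
$$\|U\|_2^2\le t_n^2\Big\{\frac{(1-\delta/2)^2A^2}{1-\eta}+O(\eta)+o(1)\Big\}.$$
For small $\eta$, this suffices.

In each case, Lemma 2 and Pinsker's inequality give
$$P_{t_nu}(\text{reject and }\mathrm{err}_{P_n}\le\delta')\le\alpha+o(1).$$
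Since $\mathrm{err}_{P_n}\to0$ under $P_n$, this proves (ii). In (i), (NP) bounds the asymptotic power by $\Phi(\tau\|h-u\|_2-z_\alpha)$. Let $\delta\to0$.

**Attainment in (i) when $A=\infty$.** If $D=0$, rejecting at random attains the bound, so assume $D>0$. Let $v=E[\xi^2\mid Z]$, and let $w$ be $\gamma_h/v$ clipped at $\pm\kappa$. By (2.1) and Lemma 6, the GCM test with this weight has limiting power at least
$$\Phi\Big(\tau\,\frac{E[w\gamma_h]-\kappa B}{\|w\xi\|_2}-z_\alpha\Big).$$

If $B>0$, then $\|\gamma_h\|_1>B$, and we can choose $\kappa$ with $\|\gamma_h-vw\|_1=B$. Then $E[w(\gamma_h-vw)]=\kappa B$, so the fraction equals $\|w\xi\|_2$. This is at least $D$, because $h-w\xi\in K$. If $B=0$, let $\kappa\to\infty$. The fraction then tends to $\|\gamma_h\xi/v\|_2\ge D$.

**Attainment in (i) when $A<\infty$.** Again assume $D>0$. The projection theorem gives a unit vector $w$ with $E[wh]-\sup_{u\in K}E[wu]=D$.

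If $E[\xi\mid S,Z]=0$, then $U=E[w\mid S,Z]$ is a leak-free mask of $u=E[U\mid X]$, and $E[wu]=\|U\|_2^2$. Rescaling shows that $\sup_{u\in K}E[wu]\ge A\,N(w)$.

By continuity, for any $\eta\in(0,D)$ we can therefore find a step function $w$ and rationals $N_2>N_1>N(w)$ with
$$E[wh]-AN_2>(D-\eta)\|w\|_2 .$$
Take $q,\chi,\lambda$ from Lemma 5, and put $\hat q=q+\lambda|X_j-\hat m-\chi|$. Reject when both
$$\overline{\hat q}\le N_1^2\qquad\text{and}\qquad\mathsf T\big(w(Y-\hat g),\,a_nN_2\big)\text{ rejects}.\tag{B.2}$$

To check validity, let $Q\in\mathcal Q$ and condition on training data with $\mathrm{err}_Q\le1$. We have
$$|E_Q[\chi\mid Z]|\le|m_Q-\hat m|+E_Q\big[|X_j-\hat m-\chi|\ \big|\ Z\big].$$
So (A.4) and the Cauchy–Schwarz inequality give
$$E_Q[w(Y-\hat g)]=E_Q\big[E_Q[w\mid Z]\,(g_Q-\hat g)\big]\le a_n\sqrt{E_Q\hat q+\lambda b_n}.$$
If $E_Q\hat q+\lambda b_n\le N_2^2$, the second event in (B.2) has probability at most $\alpha+o(1)$, by Lemma 6. Otherwise the first event has probability $o(1)$, by Chebyshev's inequality, since $\hat q$ has bounded variance and $b_n\to0$. Both bounds are uniform, so the test is agnostic. Only (A.4) and $N_2>N_1$ were used.

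Under $P_n$, the first event has probability tending to one. The summand $w(Y-\hat g)$ has mean $t_nE[wh]+o_P(t_n)$, and its standard deviation tends to $\|w\|_2$. By Lemma 6, the limiting power is at least $\Phi(\tau(D-\eta)-z_\alpha)$.

**Proof of (iii).** Enumerate all GCM tests with step weights, together with all tests (B.2) whose ingredients are step functions and rationals satisfying (A.4) and $N_2>N_1>0$. Run the $k$th test at level $\alpha2^{-k}$, and reject if any of the first $k_n$ rejects. If $k_n\to\infty$ slowly enough, this sequence is agnostic.

Let $\tau=\infty$ and $h\notin K$. If $A=\infty$, some step weight with $|w|\le1$ has $E[w\gamma_h]>B$. If $A<\infty$, the test constructed above is on the list. In either case $\sqrt{n'}(Es-\beta)\to\infty$ for one fixed test on the list, so the power tends to one. ∎

### B.4 Proof of Corollary 1

Let $\hat h$ be the clipped difference. The summand $2\hat h(Y-\hat g)-\hat h^2$ has $L^2$ norm $O(\kappa_na_n)$. Hence, under $P_n$ and uniformly over nulls with $\mathrm{err}\le1$,
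$$\hat\psi^{(loco)}=\|f-\hat g\|_2^2-\|f-\hat g-\hat h\|_2^2+o_P(a_n^2).$$
Under such a null, this is at most $a_n^2+o_P(a_n^2)$. Under $P_n$ we have $\|\hat h-t_nh\|_2=o_P(a_n)$, so it equals $t_n^2\|h\|_2^2+o_P(a_n^2)$. This proves the claims about size and power.

Every mask of $h$ satisfies $\|U\|_2^2=\|h\|_2^2+\|U-h\|_2^2$, so $\|h\|_*\ge\|h\|_2$. If $E[\xi\mid h,Z]=0$, then $U=h$ is leak-free and equality holds.

Conversely, equality gives leak-free masks $U_k\to h$ in $L^2$. For bounded Lipschitz $F$, we get $E[\xi F(h,Z)]=\lim_kE[\xi F(U_k,Z)]=0$. Hence $E[\xi\mid h,Z]=0$. ∎

### B.5 Proof of Theorem 4

We first arrange that the variable $S$ passed to Lemma 1 takes finitely many values, each with conditional probability at least $1/L$ given $Z$, for some $L<\infty$. In Theorem 1 this is already so.

In Theorem 2, divide $U$ by $1-\eta$ and round it at random, without bias, to a fine symmetric grid in $[-3/8,3/8]$. With probability $\eta$, replace the result by an independent uniform grid point. This is a mask for the same $u$. Its leak is a conditional expectation of the old leak, and its $L^2$ norm exceeds the old one by an arbitrarily small amount.

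In the proof of Lemma 1, the density $\Lambda=dQ_\omega/d\bar Q$ is now at most $L$. It has mean one over $\omega$, and on each cube it depends only on that cube's label. Expectations below are under $\bar Q$, and limits are as $k\to\infty$ with $n$ fixed.

*Regressions that omit a coordinate of $Z$.* For such $J$, the law of $Z$ given $X_J$ has no atoms. For integrable $F$, the variance over $\omega$ of $E[\Lambda F\mid X_J]$ is at most
$$L^2\sum_cE\big[|F|1\{Z\in c\}\mid X_J\big]^2,$$
which tends to zero almost surely. Take $F=1$ and $F=W-r_{\bar Q}$. It follows that the integrand in
$$\|r_{Q_\omega}-r_{\bar Q}\|^2_{L^2(Q_\omega)}=E\left[\frac{E[\Lambda(W-r_{\bar Q})\mid X_J]^2}{E[\Lambda\mid X_J]}\right]$$
tends to zero in probability, with the convention $0/0=0$. By Cauchy–Schwarz it is dominated by $L\,E[(W-r_{\bar Q})^2\mid X_J]$. So the left side tends to zero in probability.

*Norms of fitted functions.* Off the event that two observations share a cube, the pair $(\omega,\text{data})$ can be generated in reverse. Draw the data from $\bar Q$, each observation with its own uniform label. Give these labels to the $n$ occupied cubes, and give fresh labels to the others.

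Let $F\in L^1(\bar Q)$ depend on the data. The occupied cubes contribute at most $L\,E[|F|1_{\rm occupied}]\to0$ to $E_{Q_\omega}F$. Applying (A.1) conditionally on the data gives $E_{Q_\omega}F\to E_{\bar Q}F$ in probability.

Consequently, for the regressions just considered,
$$\|\hat r-r_{Q_\omega}\|_{L^2(Q_\omega)}\le\|\hat r-r_{\bar Q}\|_{L^2(\bar Q)}+o_P(1).$$
The only other nontrivial regressions are $g$, $m$ and the full model. The first two are handled by Lemma 1. For the full model,
$$\|\hat f-f_{Q_\omega}\|_{L^2(Q_\omega)}\le\|\hat f-g\|_{L^2(\bar Q)}+\|U\|_2+o_P(1).$$

*Conclusion.* In Theorem 1, $d\bar Q/dP_0=1+O(n^{-1/2})$ uniformly. So $\|r_{\bar Q}-r_{P_0}\|_2$ and $\|U\|_2$ are $O(n^{-1/2})=o(\min(a_n,b_n))$, and $f_{P_0}=g$.

In Theorem 2, the feature regressions are the same under $\bar Q$ and $P$. By (B.1), the outcome regressions differ by $O(ca)$, and $\|f_P-g\|_2+\|U\|_2=O(\sqrt c\,a)$.

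Take $n$ large in the first case and $c$ small in the second. Then an enlarged error of at most $1/2$ at the original law implies an enlarged error of at most $1$ at $Q_\omega$, outside an event whose probability vanishes as $k\to\infty$. The last step of Lemma 1, and the rest of both proofs, apply unchanged. ∎
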